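# An Exponential Resolution Lower Bound for Symbolic Quick Error Detection with Limited History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic quick error detection (SQED) runs an instruction sequence and its duplicate on disjoint registers and searches for a mismatch by bounded model checking (BMC). Lonsing, Mitra, and Barrett proved that a correct processor passes all such tests. They observed that this remains true if the two sequences are interleaved or no-operation instructions (NOPs) are inserted. We ask whether this soundness theorem can be strengthened to give short resolution refutations of the BMC formulas. We study a correct single-cycle XOR processor with $2R$ one-bit registers at BMC bound $n$. If the test generator stores only the queue of instructions awaiting duplication, then interleaving alone and NOP insertion alone admit polynomial-size refutations. Their combination requires size $2^{\Omega(\min\{R,\,n^{1/5}\})}$. For any generator with at most $M$ states per time step and queue content, it requires size $2^{\Omega(\min\{R,\,(n/M)^{1/5}\})}$. The bounds hold for unrestricted resolution. The encoding may have arbitrary control variables, but its data variables before the final check must be register values or register-file multiplexer signals. A redundant instruction counter restores polynomial size. Thus, for $R$ superlogarithmic and at most polynomial in $n$, short refutations need $\log_2 n-O(\log\log n)$ bits of logically irrelevant history, and $\log_2 n$ bits suffice.

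## I. Introduction

SQED [1], [2] verifies a processor without a formal specification. A *QED module* feeds the processor original instructions and their duplicates, which operate on separate halves of the register file. BMC [3] then asks a SAT solver whether the halves can disagree once every original has been duplicated.

Lonsing, Mitra, and Barrett [1] gave this method a formal basis. Their soundness theorem says that no test fails on a correct processor. To find more bugs, they consider two extensions, NOP insertion and interleaving. Both preserve soundness, and they report that implementations combine the two.

Soundness says that certain formulas are unsatisfiable, but a solver still has to refute them. The running time of a standard clause-learning solver is bounded below, up to a polynomial, by the size of the shortest resolution refutation [4]. One might expect these refutations to be short. The soundness proof is a simple induction, and both halves of a test perform the same computation on the same hardware. To our knowledge, no lower bound on proof size was known for SQED.

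**Our main results** show how far soundness can be made efficient in this sense. They concern a correct single-cycle processor with $2R$ one-bit registers and an XOR instruction.

- With a plain queue as the QED module, each extension on its own has refutations of size polynomial in $R$ and the bound $n$. So does their combination if the module also counts duplicates (Theorem 1).
- Without the counter, the combination is exponentially hard. For *every* module with at most $M$ states per time step and queue content, refutations have size $2^{\Omega(\min\{R,(n/M)^{1/5}\})}$ (Theorem 2).
- For $R$ superlogarithmic and at most polynomial in $n$, the number of history bits needed for polynomial size is therefore $\log_2 n$, up to an additive $O(\log\log n)$ (Corollary 1).

The lower bound covers any encoding of the module and gate-level encodings of the register file. It requires that the one-bit ALU be a single gate and that the halves be compared only at the last step (Definition 3).

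Section II explains the source of the difficulty, and Section III gives the model. Section IV states the upper bounds. Sections V and VI construct a family of hard tests, from which Section VII derives the lower bound. Related work and open questions follow in Sections VIII and IX.

## II. Overview

Running the two extensions separately does not replace their combination.

**Example 1.** Fix the original and duplicate registers. Suppose that a processor corrupts the result of an original instruction exactly when it follows a duplicate and then a NOP. The test $i,\mathit{Dup}(i),\mathrm{NOP},i,\mathit{Dup}(i)$ fails. No test without NOPs triggers the bug, and neither does any test without interleaving.

The soundness proof compares the original registers after $j$ originals with the duplicate registers after $j$ duplicates. To follow it, a refutation must express that two times correspond to the same $j$. Without NOPs, the time and the queue length determine $j$. Without interleaving, the current and maximal queue lengths do. With both extensions, this information is lost.

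**Example 2.** Let $w$ be a sequence of originals, and let the queue hold $c$ copies of $w$. Issuing $w,\mathit{Dup}(w)$ leaves the queue as it was. Issuing $2|w|$ NOPs does the same and takes the same time. Only the first choice advances the computation.

A refutation might instead relate the two halves at a single time, where one is the image of the other under $w^c$. We choose $w$ to compute an expanding system of parities, which obstructs this approach.

The proof has two steps. A random restriction removes all clauses that mention many registers or many parts of the test. Each remaining clause overlooks a long stretch of choices like the one in Example 2. Changing these choices shifts the duplicate computation against the original one, until the clause no longer compares corresponding states.

## III. Processor, Module, and Encoding Model

We use the processor model of [1]. An instruction $(\mathit{op},\lambda,(\lambda',\lambda''))$ has an opcode, an output location, and two input locations. Executing instruction $i$ in state $x$ gives state $T(x,i)$.

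**Definition 1 (Processor).** The processor $\mathcal P_R$ has one-bit locations $a_1,\dots,a_R$ (the *original side*) and $b_1,\dots,b_R$ (the *duplicate side*), and no other state. Opcode XOR writes the sum of its inputs modulo 2, and MOV writes its first input. Other locations keep their values. A state is *QED-consistent* if $a_\rho$ and $b_\rho$ agree for all $\rho$.

This processor is correct in the sense of [1]. Tests use three kinds of instructions:

- An *original* is an XOR on the original side.
- Its *duplicate* $\mathit{Dup}(i)$ replaces each $a_\rho$ by $b_\rho$.
- A *NOP* has the form $(\mathrm{MOV},\lambda,(\lambda,\lambda'))$.

A sequence of such instructions is *legal* if, in each prefix, the subsequence of duplicates is the image under $\mathit{Dup}$ of an initial part of the subsequence of originals. The remaining originals form the *pending sequence*. A *test* is a legal sequence with nothing pending. These are the extended QED tests with interleaving of [1].

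**Definition 2 (Module and History Size).** A *QED module* for bound $n$ is a deterministic automaton with a partial transition function and a set of *ready* states. Among sequences of length at most $n$, it has a run exactly on the legal ones, and it ends in a ready state exactly on tests.

Its *history size* is the least $M$ such that, for all $t\le n$ and all $w$, the legal sequences of length $t$ with pending sequence $w$ lead to at most $M$ states. It keeps $\log_2 M$ *history bits*.

The *queue module* stores just the pending sequence, so $M=1$. The *counting module* also stores the number of duplicates issued, so $M\le n/2+1$.

A *frame* at time $t<n$ is a triple $(x,q,i)$ of a processor state, a module state, and an instruction enabled in $q$. At time $n$, it is a pair $(x,q)$. A frame *succeeds* $(x,q,i)$ if its two states result from executing $i$.

**Definition 3 (Encoding).** An *encoding* is a CNF in which each variable belongs to a time $t\le n$ and denotes a Boolean function of the frame at that time. At time $n$, all functions are allowed. Earlier variables are of two types.

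- A *control variable* is any function of $(q,i)$.
- A *data variable* is a function of $(x,i)$ with the following property. Once the three locations of $i$ are fixed, it is a constant or, up to negation, $x(\lambda)$ or $T(x,i)(\lambda)$ for one location $\lambda$. In the latter cases it *reads* $\lambda$.

Each clause is of one of three types.

- An *initial clause* involves time 0. It holds whenever $x$ is QED-consistent and $q$ is initial.
- A *step clause* involves times $t$ and $t+1$. It holds whenever the second frame succeeds the first.
- A *final clause* involves time $n$. It holds whenever $q$ is ready and $x$ is not QED-consistent.

Data variables include the registers, the operand and result buses, and the internal signals of multiplexer trees and AND-OR selectors in the read and write ports. Checking only at time $n$ loses no tests, since shorter ones can be padded with NOPs.

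A *refutation* is an unrestricted resolution refutation, with weakening allowed. Its *size* is its number of clauses.

## IV. Short Refutations

The *direct encoding* represents the queue as a shift register with a binary length field. It is written out in the appendix. It has polynomial size and satisfies Definition 3.

**Theorem 1.** *The direct encoding for $\mathcal P_R$ at bound $n$ has refutations of size $(nR)^{O(1)}$ in each of the following cases:*

1. *for the counting module;*
2. *for the queue module, with clauses added that forbid NOPs;*
3. *for the queue module, with clauses added that forbid an original after a duplicate.*

*Proof.* See appendix. ∎

## V. Runs of a Parity System

We use the existence of bipartite expanders [5, Theorem 4.4]. There is a constant $0<\gamma\le1$ such that, for all large $s$, there are sets $N(1),\dots,N(s)\subseteq[s]$ of size at most 6 with
$$\Big|\bigcup_{k\in J}N(k)\Big|\ge4|J|\qquad\text{whenever }|J|\le r:=\lfloor\gamma s\rfloor .$$

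Let $\partial J$ be the set of $l\notin J$ that lie in $N(k)$ for exactly one $k\in J$. For $|J|\le r$, at least $2\cdot4|J|-6|J|$ elements are covered exactly once. Hence
$$|\partial J|\ge|J|\qquad\text{for }|J|\le r.\tag{1}$$

Define $f:\mathbb F_2^s\to\mathbb F_2^s$ by $f(y)(k)=\sum_{l\in N(k)}y(l)$.

**Definition 4 (Run).** For $J\subseteq[s]$, a sequence $z=(z_0,\dots,z_m)$ in $\mathbb F_2^s$ is a *$J$-run* if $z_{j+1}(k)=f(z_j)(k)$ for all $j<m$ and $k\in J$.

**Lemma 1 (Repair).** *Let $k\in J$ and $l\in\partial J\cap N(k)$, and let $z$ be a $(J\setminus\{k\})$-run. Adding $z_{j+1}(k)+f(z_j)(k)$ to $z_j(l)$, for all $j<m$, gives a $J$-run.*

*Proof.* Coordinate $l$ occurs on no left-hand side of the equations for $J$. It occurs on the right-hand side only for $k$, where the change cancels the error. ∎

A repair changes only coordinate $l$ and preserves $z_m$. The new vector at index $j$ depends only on $z_j$ and $z_{j+1}$.

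**Lemma 2 (Gluing).** *Let $|J|\le r$.*

*(a) For $m>r$ and any $y,y'$, there is a $J$-run with $z_0=y$ and $z_m=y'$.*

*(b) Let $z,z'$ be $J$-runs of equal length, and let $X,Y$ be sets of indices at distance greater than $r$. Then some $J$-run of that length agrees with $z$ on $X$ and with $z'$ on $Y$.*

*Proof.* (a) By induction on $|J|$, we construct a $J$-run with $z_m=y'$ and $z_j=f^j(y)$ for $j<m-|J|$. This is immediate for $J=\emptyset$. Otherwise, (1) provides $k$ and $l$ as in Lemma 1. Repair the run obtained for $J\setminus\{k\}$. That run equals $f^j(y)$ for $j\le m-|J|$, so the repair changes nothing below index $m-|J|$.

(b) Between consecutive elements of $X\cup Y$ from the same set, follow the corresponding run. Between consecutive elements from different sets, use (a). At either end, follow the run of the nearest element. ∎

## VI. A Family of QED Tests

Fix a module of history size at most $M$, an encoding, and a large $s\le R/12$. Put
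$$h=\lfloor r/20\rfloor,\qquad g=3s^3,\qquad H=3sgM,\qquad Q=8H+1 .$$

### A. Rounds

Fix disjoint *groups* $G_1,\dots,G_s$ of 12 original locations. Split each group into three quadruples, each indexed by $\mathbb Z_4$. An *allocation* assigns the roles *ring*, *zero*, and *one* bijectively to the quadruples of each group. Write $[k,p]$ for cell $p\bmod4$ of the ring of $G_k$. All of this is mirrored on the duplicate side, and "group $k$" refers to both copies.

For $y\in\mathbb F_2^s$, let $\mathit{Lay}_j(y)$ denote the following contents of one side. The cells $[k,j],\dots,[k,j+3]$ hold $y(k),0,1,0$. The quadruples with role *one* hold 1, and all other locations hold 0.

*Round $j$* performs at most $9s$ updates:

1. For each $k$ and each $l\in N(k)$, add $[l,j]$ to $[k,j+1]$.
2. For each $k$, add $[k,j]$ to itself, add $[k,j+2]$ to $[k,j+3]$, and add $[k,j+2]$ to itself.

Starting from $\mathit{Lay}_j(y)$, step 1 accumulates $v=f(y)(k)$ in $[k,j+1]$. In step 2, ring $k$ passes through
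$$(y(k),v,1,0),\quad(0,v,1,0),\quad(0,v,1,1),\quad(0,v,0,1).\tag{2}$$
The round therefore produces $\mathit{Lay}_{j+1}(f(y))$. Its updates depend on $j$ only modulo 4.

An update with target in $G_k$ and source in $G_l$ is issued as a *sweep*. This consists of the 144 instructions $(\mathit{op},\lambda,(\lambda,\lambda'))$ with $\lambda\in G_k$ and $\lambda'\in G_l$, in a fixed order. The opcode is XOR for the intended pair and MOV for all others. We call such a round *active*. An *idle* round has the same sweeps with MOV throughout.

Rounds have three properties.

- **(P1)** The locations named at each position of a round do not depend on $j$, on the allocation, or on whether the round is active.
- **(P2)** Throughout a sweep, each ring has a cell that stays 0 and a cell that stays 1, for all $y$. Their offsets from $j$ depend only on $k$, the sweep, and whether the round is active. This can be read off from (2).
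- **(P3)** The contents of group $k$ depend on $y$ only through the coordinates in $\{k\}\cup N(k)$.

### B. Schedules

A *segment* consists of 12 rounds on one side, in three parts of four rounds. It has parameters $\theta\in\{1,2,3,4\}$ and $\eta\in\{2,3\}$. The first $\theta$ rounds of part 1 are active. Part $\eta$ is *optional*: it is either *on*, with four active rounds, or *off*. All other rounds are idle. On each side, the active rounds are numbered $0,1,2,\dots$ across segments.

Our tests have the form
$$S_1\cdots S_Q\quad S_{Q+1}S'_{Q+1}\cdots S_{Q+H}S'_{Q+H}\quad S'_1\cdots S'_Q,$$
padded to length $n$ by at least one copy of a fixed NOP. Here $S_u$ is an original segment, and $S'_u$ is a duplicate segment with the same parameters and the same pattern of active rounds. Optional parts are off for $u\le Q$.

Both sides perform equally many active rounds, and each duplicate round follows its original. So this is a test. Its unpadded length is $O(s^5M)$, which we assume is less than $n$. Let $c\ge Q$ be the number of active rounds in $S_1\cdots S_Q$.

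Divide the $H$ middle pairs into $sg$ consecutive *blocks*. Divide each block into three *units* of $M$ consecutive pairs.

**Lemma 3.** *Fix the allocation and all parameters $\theta,\eta$. Each unit has two settings of its optional parts, called low and high, such that high has more parts on, and the module state at every unit boundary is the same for all combinations of these settings.*

*Proof.* Treat the units from left to right. By induction, the state at the start of the current unit is fixed. For $0\le v\le M$, consider the setting in which exactly the first $v$ pairs are on.

In each case, the pending sequence at the end of the unit consists of the XORs of $c$ consecutive rounds. The number of the first of these rounds is the same modulo 4, so the pending sequences are equal. Two of the $M+1$ settings therefore lead to the same state. ∎

This is our only use of the history size.

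**Definition 5 (Restriction and Configuration).** A *restriction* consists of an allocation, all parameters $\theta,\eta$, and a bijective labeling of the units of each block by *low*, *high*, and *free*. Units labeled low or high take that setting.

A *schedule* $\varepsilon$ chooses low or high for each free unit. It determines a test with some number $m\ge Q+H$ of active rounds per side.

A *configuration* is a triple $(\varepsilon,z,z')$, where $z,z'$ are sequences in $\mathbb F_2^s$ indexed by $0,\dots,m$, with $z_m=0$ and $z'_m=(1,0,\dots,0)$.

A configuration defines a frame at each time, and hence a truth assignment. Instructions and module states come from the test. If the original side has completed $j$ active rounds at time $t$, we call $j$ its *index*. Its contents are then obtained from $\mathit{Lay}_j(z_j)$ by executing the already issued part of its current round, if any. The duplicate side uses $z'$ in the same way.

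We record three consequences.

- Modulo 4, the indices at segment boundaries do not depend on $\varepsilon$.
- By Lemma 3, a control variable inside a unit depends only on the setting of that unit. All other control variables are constant.
- The frame at time $n$ is the same in all configurations. It is ready and not QED-consistent.

### C. Narrow Clauses

*Epoch $u$* of a side lasts from the start of its $u$-th segment until just before its next segment, or until time $n-1$ if there is none. Earlier times form epoch 0. The index of a side takes at most nine values in an epoch.

**Definition 6.** Under a restriction, a clause is *trivial* if it is true in all configurations. It is *narrow* if its variables at times before $n$ satisfy three conditions:

- (a) The data variables read from fewer than $h$ groups.
- (b) On each side, they read ring cells in at most $2h+1$ epochs of that side.
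- (c) The control variables that depend on $\varepsilon$ lie in fewer than $h$ blocks.

**Lemma 4.** *Under a uniformly random restriction, any fixed clause is trivial or narrow with probability at least $1-4(7/8)^h$.*

*Proof.* By (P1), the location that a data variable reads is the same for all restrictions and schedules. We bound the probability that the clause violates each condition without being trivial.

(a) Choose literals that read from $h$ different groups. Each literal is made true in all configurations by one of the roles *zero* and *one* for its quadruple. The groups are independent, so the probability is at most $(2/3)^h$.

(b) Fix the allocation and a side. If ring cells are read in $2h+2$ epochs, choose $h$ of these epochs with numbers $u\ge2$ of equal parity. Choose one such literal in each.

Let $\theta_u,\eta_u$ be the parameters of the $u$-th segment of this side. Its starting index modulo 4 is $\varphi_u=\theta_1+\dots+\theta_{u-1}$. The chosen triples $(\varphi_u,\theta_u,\eta_u)$ are independent and uniform, because $\theta_{u-1}$ occurs in $\varphi_u$ and in no earlier chosen triple.

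With probability at least $1/2$ over $\eta_u$, the time of the literal lies outside the optional part. In that case, $\theta_u$ determines the index at that time modulo 4, relative to $\varphi_u$. It also determines whether the side is in an active round. Neither depends on the schedule.

By (P2), or by the definition of $\mathit{Lay}$ if the side is at rest, some value of $\varphi_u$ puts the satisfying constant in the cell that is read. Each chosen literal is thus true in all configurations with probability at least $1/8$, independently. This gives $(7/8)^h$ for each side.

(c) Fix everything except the labels. If (c) is violated, there are $h$ blocks that each contain a control literal whose value differs between the two settings of its unit. This property does not depend on the labels. Each of these units receives the satisfying label with probability $1/3$, independently. This gives $(2/3)^h$.

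The four bounds sum to at most $4(7/8)^h$. ∎

## VII. Lower Bound and History Threshold

Fix a restriction. A *$J$-configuration* is a configuration in which $z$ and $z'$ are $J$-runs that agree on $[0,Q]$. Repairing both runs can destroy their agreement at index $Q$. The next lemma restores it without changing the value of a narrow clause.

**Lemma 5 (Realignment).** *Let $C$ be narrow and $|J|\le r$. Suppose that $C$ is false in a configuration $(\varepsilon,z,z')$ where $z,z'$ are $J$-runs that agree on $[0,Q-1]$. Then $C$ is false in some $J$-configuration.*

*Proof.* Mark the epochs of each side in which $C$ reads ring cells of that side. Let $A$ and $B$ be the sets of indices taken in marked epochs on the original and duplicate side, respectively. Each has at most $18h+9<s$ elements.

*Finding an unobserved stretch.* Call a block *touched* if it contains the segment of a marked epoch, or a control variable of $C$ that depends on the schedule. At most $5h+2<s$ blocks are touched. Among the $sg$ blocks there is thus a stretch of $g$ consecutive untouched ones.

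Suppose that the duplicate index goes from $\alpha$ to $\beta$ in this stretch. Then the original index goes from $c+\alpha$ to $c+\beta$, and
$$\alpha\le8H=Q-1,\qquad A\subseteq[0,c+\alpha]\cup[c+\beta,m],\qquad B\subseteq[0,\alpha]\cup[\beta,m].$$

*Choosing a shift.* Changing the schedule inside the stretch shifts all later indices by some multiple $\delta$ of 4. Switching its $g$ free units from low to high, one at a time, gives $g+1$ distinct values of $\delta$. Put
$$X=\{j\in A:j<Q\}\cup\{Q\},\qquad Y=\{j\in B:j\ge\beta\}\cup\{m\}.$$
At most $s^2(2r+1)\le g$ shifts bring $Y+\delta$ within distance $r$ of $X$. Choose any other available shift $\delta$, and let $\varepsilon'$ be its schedule. Every segment has an active round, so
$$\beta+\delta-\alpha\ge g>r.\tag{3}$$

*Shifting the runs.* By (3) and Lemma 2(a), there are $J$-runs $\hat z,\hat z'$ indexed by $0,\dots,m+\delta$ with
$$\hat z_j=z_j\ \ (j\le c+\alpha),\qquad \hat z_{j+\delta}=z_j\ \ (j\ge c+\beta),$$
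$$\hat z'_j=z'_j\ \ (j\le\alpha),\qquad \hat z'_{j+\delta}=z'_j\ \ (j\ge\beta).$$
Since 4 divides $\delta$, each side has the same contents as before throughout its marked epochs. Locations outside the rings are constant. The control variables of $C$ and the last frame are unchanged. Hence $C$ is false in $(\varepsilon',\hat z,\hat z')$. Moreover, $\hat z$ and $\hat z'$ agree on $[0,\alpha]$.

*Merging the runs.* Since $Q\in X$, the set $Y+\delta$ splits into a part $Y_1$ below $Q-r$ and a part $Y_2$ above $Q+r$. By (3) and the choice of $\delta$, the set $Y_1$ is at distance greater than $r$ from
$$X_1=[0,\alpha]\cup X\cup[Q,m+\delta].$$
Lemma 2(b) gives a $J$-run $w$ that agrees with $\hat z$ on $X_1$ and with $\hat z'$ on $Y_1$. A second application gives a $J$-run $w'$ that agrees with $w$ on $[0,Q]$ and with $\hat z'$ on $Y_2$.

Under $\varepsilon'$, every marked index of the original side lies in $X_1$, because indices below $Q\le c$ were not moved and the others remain at least $Q$. On $X_1$ we have $w=\hat z$.

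Every marked index of the duplicate side lies in $[0,\alpha]\cup Y_1\cup Y_2$. On each of these three sets we have $w'=\hat z'$.

The last index lies in both $X_1$ and $Y_2$, so the last vectors are preserved. Thus $(\varepsilon',w,w')$ is a $J$-configuration that falsifies $C$. ∎

**Lemma 6.** *No refutation consists only of trivial and narrow clauses.*

*Proof.* Suppose that one does. For a clause $C$, let $\mu(C)$ be the least size of a set $J$ such that $C$ is true in all $J$-configurations. This is well defined, since there is no $[s]$-configuration: $z_0=z'_0$ would force $z_m=z'_m$.

Trivial clauses have $\mu=0$. If $C$ follows from $C_1$ and $C_2$, then $\mu(C)\le\mu(C_1)+\mu(C_2)$.

For narrow $C$, let $K(C)$ be the union of $\{k\}\cup N(k)$ over all groups $k$ that $C$ reads. Then $|K(C)|\le7h\le r/2$. By (P3), the value of $C$ does not depend on coordinates of $z,z'$ outside $K(C)$.

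*The empty clause has $\mu>r$.* Let $|J|\le r$ and take any schedule. Let $z$ be zero throughout, and let $z'$ be zero on $[0,Q]$. Since $m-Q\ge H>r$, Lemma 2(a) continues $z'$ to its required last vector. So a $J$-configuration exists.

*Every input clause $C$ of the refutation has $\mu\le r/2$.* Initial and final clauses hold in all $\emptyset$-configurations. Let $C$ be a narrow step clause for times $t,t+1$, and consider a $K(C)$-configuration.

Frame $t+1$ succeeds frame $t$ unless instruction $t$ ends an active round. In that case $t+1<n$, and frame $t+1$ differs from the true successor with the same instruction only in groups outside $K(C)$. A data variable that reads group $k$ at time $t+1$ depends only on the groups in $\{k\}\cup N(k)$. So $C$ has the same value as it has with the true successor, and that value is true. Thus $\mu(C)\le|K(C)|\le r/2$.

*No clause can cross the gap.* Let $C$ be the first clause with $\mu(C)>r/2$. It is narrow. It is derived from at most two earlier clauses, so $\mu(C)\le r$. Let $J$ attain $\mu(C)$. By (1), there is $l\in\partial J\setminus K(C)$. Let $k\in J$ satisfy $l\in N(k)$.

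By minimality, some $(J\setminus\{k\})$-configuration falsifies $C$. Repair both of its runs by Lemma 1. The results are $J$-runs with the same last vectors, and they agree on $[0,Q-1]$. They still falsify $C$, since only coordinate $l$ has changed. Lemma 5 now gives a $J$-configuration that falsifies $C$. This contradicts the choice of $J$. ∎

**Theorem 2.** *For $\mathcal P_R$, every QED module for bound $n$ with history size at most $M$, and every encoding as in Definition 3, every refutation has size*
$$2^{\Omega(\min\{R,\ (n/M)^{1/5}\})}.$$
*The implied constant is absolute.*

*Proof.* We may assume that the minimum is large. Choose the largest $s\le R/12$ for which the tests of Section VI fit within bound $n$. Then $s=\Omega(\min\{R,(n/M)^{1/5}\})$, and $h=\Omega(s)$.

Suppose that a refutation has fewer than $\frac14(8/7)^h$ clauses. By Lemma 4 and a union bound, some restriction makes each of them trivial or narrow. This contradicts Lemma 6. ∎

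For $R=\lceil n^{1/5}\rceil$, the direct encoding of the queue module therefore needs refutations of size $2^{\Omega(n^{1/5})}$. By Theorem 1, the size becomes polynomial if we forbid NOPs, forbid interleaving, or add a counter. The counter affects neither the generated tests nor the checked property. Removing it as redundant is sound, but exponentially costly.

**Corollary 1 (History Threshold).** *Let $R\le n^{O(1)}$ and $R/\log n\to\infty$. For $\mathcal P_R$ and encodings as in Definition 3, polynomial-size refutations require a module with at least $\log_2n-5\log_2\log_2n-O(1)$ history bits. At most $\log_2n$ history bits suffice.*

*Proof.* By Theorem 2, polynomial size forces $(n/M)^{1/5}=O(\log n)$. For sufficiency, use the counting module and Theorem 1. ∎

## VIII. Related Work

The model, the soundness theorem, and the two extensions are taken from [1]. NOP insertion for self-consistency checking goes back to Jones, Seger, and Dill [6]. Other variants of SQED use symbolic initial states [7] or semantically equivalent programs [8]. Li, Ci, and Yang [9] report that SQED times out on designs without injected bugs, and they propose tautology-based properties. Mann and Barrett [10] use partial order reduction to counter the many equivalent schedules that slow BMC down on hardware queues. The evidence about solver cost in these works is experimental.

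The closest lower bounds concern other verification formulas. Hadarean, Horn, and King [11] prove exponential bounds for DPLL($T$) proofs of a concurrency problem, and they note that these do not extend to bit-blasted encodings. Singh, Liew, Vinyals, and Ganesh [12] prove an exponential bound for equivalence-checking formulas under a restricted order of resolution steps. Chew, de Colnet, Slivovsky, and Szeider [13] prove one in unrestricted resolution for two parity computations with different variable orders.

Theorem 2 also holds for unrestricted resolution, but its two computations perform the same operations in the same order. Identical circuits have short equivalence proofs (see, e.g., [14]), and Theorem 1 adapts that argument. Our formulas are hard because the relative timing of the two copies is unknown.

Cook [15] gave short proofs of the pigeonhole principle using auxiliary definitions, the classical example of their power. Corollary 1 determines how much auxiliary state is needed in our setting, over all possible modules.

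Several of our tools are standard. The use of expanding parity systems is due to Urquhart [16], and the measure $\mu$ follows Ben-Sasson and Wigderson [17]. Removing wide clauses by restrictions follows Beame and Pitassi [18]. Hiding live variables among constants resembles the relativization of Dantchev and Riis [19]. The ingredients specific to this paper are the rotating rings, which let random timing act as a random restriction, and the realignment of Lemma 5.

## IX. Conclusion and Future Work

Interleaving and NOP insertion both preserve the soundness of SQED. For $\mathcal P_R$ with a plain queue, each also preserves short refutations, but their combination does not. Within the encodings of Definition 3 and the range of Corollary 1, no redesign of the module avoids this unless it keeps almost as much history as an instruction counter.

The lower bound is asymptotic, and its constants are large. We do not claim that a published implementation meets its hypotheses. A module with a wide read pointer or position register may already keep enough history. The theorem gives a reason to retain such state.

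Several questions remain open. We do not know the optimal exponent in place of $1/5$. Our proof does not cover variables for internal ALU gates or for comparisons at every step. It also does not cover solvers that reason beyond resolution, for example by Gaussian elimination.

## Appendix: Proofs

**The direct encoding.** A *fact* is a constraint on $O(\log(nR))$ variables, represented by one clause for each falsifying assignment.

At time $t$ we have the register bits $x_t(\lambda)$, a queue length $o_t\in[0,n]$, and queue cells $w_{t,1},\dots,w_{t,n}$. For $t<n$ we also have an instruction $i_t$, two operand bits, and flags $\mathit{orig}_t$ and $\mathit{dup}_t$. Numbers and instructions are written in binary. The encoding consists of the following.

- *Initial facts.* We have $x_0(a_\rho)=x_0(b_\rho)$ for each $\rho$. Also $o_0=0$, and each cell is blank.
- *Processor facts*, for each location $\lambda$. An operand equals $x_t(\lambda)$ if $\lambda$ is the corresponding input of $i_t$. The bit $x_{t+1}(\lambda)$ is the opcode applied to the operands if $\lambda$ is the output, and is $x_t(\lambda)$ otherwise.
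- *Control facts.* The instruction is an original, a duplicate, or a NOP, and the flags record which. A duplicate requires $o_t>0$ and $i_t=\mathit{Dup}(w_{t,1})$. Also $o_{t+1}=o_t+\mathit{orig}_t-\mathit{dup}_t$.
- *Queue facts*, for each cell $v$. If $i_t$ is an original and $v=o_t+1$, then $w_{t+1,v}=i_t$. If $i_t$ is a duplicate, then $w_{t+1,v}=w_{t,v+1}$, taken to be blank for $v=n$. Otherwise the cell is unchanged.
- *Final constraints.* We have the facts $o_n=0$ and $e_\rho=x_n(a_\rho)\oplus x_n(b_\rho)$, and the clause $e_1\vee\dots\vee e_R$.

The counting module adds a counter $d_t\in[0,n]$ with the facts
$$d_0=0,\qquad d_{t+1}=d_t+\mathit{dup}_t.\tag{4}$$

**Proof of Theorem 1.** Resolution with weakening is implicationally complete. So a fact has a polynomial-size derivation whenever each of its falsifying assignments contradicts $O(1)$ available facts. These facts may depend on the assignment, and we may first split into cases on $O(\log(nR))$ further bits. All steps below are of this form.

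We first obtain (4) in each case, with $d_t$ a function of $O(\log n)$ variables.

- In case 1, it is given.
- In case 2, we have the clauses $\mathit{orig}_t\vee\mathit{dup}_t$. Take $d_t=(t-o_t)/2$.
- In case 3, we have the clauses $\neg\mathit{dup}_t\vee\neg\mathit{orig}_{t'}$ for $t<t'$. Assume that the first duplicate occurs at time $\tau$, with $\tau=n$ if there is none. Take $d_t=0$ for $t\le\tau$ and $d_t=o_\tau-o_t$ for $t\ge\tau$. A refutation under this assumption yields the clause that negates the assumption. The $n+1$ clauses so obtained resolve to the empty clause.

Put $p_t=d_t+o_t$. Then $p_0=0$, $p_{t+1}=p_t+\mathit{orig}_t$, and $d_t\le p_t$. By induction we derive $0\le d_t\le d_{t'}$ and $p_t\le p_{t'}$ for $t\le t'$.

Next we derive, for $t<t'$ and $1\le v\le n$,
$$\mathit{orig}_t\ \wedge\ v=p_t-d_{t'}+1\ \to\ w_{t',v}=i_t.\tag{5}$$
For $t'=t+1$, this is the queue fact for insertion. For the step from $t'$ to $t'+1$, monotonicity gives $p_t-d_{t'}+1\le o_{t'}$. So an insertion does not overwrite the cell holding $i_t$, and a duplicate moves its content down by one.

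From (5) we derive, for all $t,t'<n$,
$$\mathit{orig}_t\ \wedge\ \mathit{dup}_{t'}\ \wedge\ p_t=d_{t'}\ \to\ i_{t'}=\mathit{Dup}(i_t).\tag{6}$$
For $t<t'$, use (5) with $v=1$. For $t=t'$, the flags conflict. For $t>t'$, the premise contradicts $d_{t'}<d_t\le p_t$.

Finally, by induction on $t+t'$, we derive for each $\rho$
$$p_t=d_{t'}\ \to\ x_t(a_\rho)=x_{t'}(b_\rho).\tag{7}$$
If $t>0$ and $i_{t-1}$ is not an original, use (7) for $(t-1,t')$. If $t'>0$ and $i_{t'-1}$ is not a duplicate, use it for $(t,t'-1)$.

Otherwise, $p_t=0$ exactly when $t=0$, and $d_{t'}=0$ exactly when $t'=0$. So the premise makes both times zero or both positive. If both are zero, use the initial facts. If both are positive, (6) gives $i_{t'-1}=\mathit{Dup}(i_{t-1})$. Split on this instruction, and apply (7) for $(t-1,t'-1)$ to $\rho$ and to the two inputs.

Since $o_n=0$, fact (7) for $t=t'=n$ gives $\neg e_\rho$ for every $\rho$. This contradicts the final clause. We have derived polynomially many facts, each in polynomial size. ∎
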